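# Recurrent averaging inequalities in the matrix order: an exact dichotomy criterion for finitely many interaction patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulus consensus in signed networks rests on a property of the inequality $x(k+1)\le W(k)x(k)$ with stochastic matrices $W(k)$. If interactions are bidirectional, and the self-weights and nonzero weights are uniformly positive, then every bounded solution converges. We study the noncommutative form of this inequality. The state is a Hermitian matrix of fixed size, the order is the semidefinite order, and $W(k)$ are positive maps preserving the identity.

For maps built from finitely many interaction patterns, we prove that all bounded solutions converge under arbitrary switching if and only if they converge under periodic switching. Finitely many periods suffice, and the conclusion survives uncertain and vanishing weights. Neither self-weights nor a common invariant state are assumed. If the patterns have positive self-weights, the criterion says simply that each pattern has its own positive definite invariant state. This statement can fail for infinitely many patterns, and its analogue is false for every non-simplicial polyhedral cone. For finitely many fixed maps on the space of all Hermitian matrices, interleaved with arbitrary unitary rotations, we also find the exact condition for convergence of the eigenvalues. The results are applied to signed networks with matrix gains and to products of quantum channels.

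## I. Introduction

A basic theorem of multi-agent control says that reciprocity makes uniform connectivity unnecessary. Agents that average over bidirectional links, with uniformly positive weights and self-weights, converge however the links are scheduled [2]–[4]. The theorem has been extended to cut-balanced and related weights [5]–[7].

Proskurnikov and Cao [1] showed that it also holds for bounded solutions of the *inequality* $x(k+1)\le W(k)x(k)$, and called this property *dichotomy*. They used it to explain modulus consensus in the Altafini model of signed networks [8]. Their criterion is exact for a constant matrix and sufficient in the time-varying case. They left open how far the assumptions on weights can be relaxed in the bidirectional theorem. The later theory [9] allows delays and non-instantaneous reciprocity, but its reciprocity theorem retains positive self-weights.

Consensus has a noncommutative counterpart [10], in which vectors become Hermitian matrices and stochastic matrices become positive maps preserving the identity. Such maps describe second moments in networks with matrix gains, and they include the duals of quantum channels. The convergence results known to us require contraction of products [10], [11], a state preserved by all the maps [12], [13], or stationary random switching with eventually strictly positive products [14]; see also [15]. We know of no counterpart of the reciprocity theorem, even for the equation. Two difficulties arise. The finitely many cuts of a graph are replaced by a continuum of subspaces, and eigenvectors can drift forever while eigenvalues converge.

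In this paper we obtain such a counterpart, for the inequality and in necessary and sufficient form. Theorem 1 characterizes the finite families of patterns that are dichotomic under arbitrary switching. It needs no self-weights. In the scalar case, with nonzero weights bounded below, it therefore determines for which families of graphs the self-weight assumption of [1] can be dropped without losing dichotomy. Theorem 2 shows that, with positive self-weights, the patterns can be tested one at a time. Theorem 3 treats finitely many fixed maps combined with arbitrary rotations, which play the role of the switching signs in Altafini's model. These criteria concern families of maps. They do not characterize individual switching sequences.

## II. Problem Setup

### A. Preliminaries

By an *algebra* we mean a real linear space $\mathcal H$ of Hermitian $n\times n$ matrices that contains $I$ and is closed under squaring (a Jordan algebra). Examples are the real diagonal matrices, the block-diagonal symmetric matrices, and all Hermitian matrices. An algebra is closed under the operations
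$$Z\circ X=\tfrac12(ZX+XZ),\qquad ZXZ=2Z\circ(Z\circ X)-Z^2\circ X. \tag{1}$$
It contains every real function of each of its elements, and so is spanned by its projections. A *projection* is a matrix $P=P^*=P^2$.

We write $X\ge0$ and $X>0$ for positive semidefinite and positive definite matrices, and $\|X\|$ for the spectral norm. We often use the following fact.

**(S)** Let $0\le Y\le I$ and let $P$ be a projection. If the range of $Y$ lies in the range of $P$, then $Y\le P$. This is the case if $Y\le CP$ for some $C$, or if $\operatorname{tr}((I-P)Y)=0$.

A linear map $W:\mathcal H\to\mathcal H$ is *positive* if $X\ge0$ implies $WX\ge0$. It is *stochastic* if in addition $WI=I$. A positive map with $WI=cI$ satisfies $\|WX\|\le c\|X\|$. We write $W\succeq W'$ if $W-W'$ is positive. Such inequalities between positive maps can be multiplied. The adjoint $W^*$ is taken with respect to $\operatorname{tr}(XY)$, and is positive when $W$ is.

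A stochastic map is *balanced* if it has a positive definite invariant state, that is, $W^*\pi=\pi$ for some $\pi>0$ in $\mathcal H$. A balanced map annihilates no nonzero $X\ge0$. On diagonal matrices, stochastic maps are the usual stochastic matrices, and balance means that all strong components of the graph are isolated.

### B. Recurrent inequalities and dichotomy

We study the inequality
$$X(k+1)\le W(k)X(k),\qquad k=0,1,\dots, \tag{2}$$
where $X(k)\in\mathcal H$ and the maps $W(k)$ are stochastic. Every solution satisfies $X(k)\le\|X(0)\|I$, so a solution bounded from below is bounded.

**Definition 1** (cf. [1]). Inequality (2) is *dichotomic* if every bounded solution converges. It is *consensus dichotomic* if, moreover, each such limit is a multiple of $I$.

Put $\Delta(k)=W(k)X(k)-X(k+1)\ge0$ and $\Phi(t,s)=W(t-1)\cdots W(s)$, with $\Phi(s,s)=\mathrm{id}$. Then
$$X(t)=\Phi(t,0)X(0)-\sum_{k<t}\Phi(t,k+1)\Delta(k). \tag{3}$$

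Fix stochastic maps $\Psi_1,\dots,\Psi_m$, called *patterns*. They replace the interaction graphs. For $0<\delta\le1$, let $\mathcal W_a$ be the set of stochastic maps $W$ with $\delta\Psi_a\preceq W\preceq\delta^{-1}\Psi_a$.

**Definition 2.** A sequence is *$\delta$-admissible* if
$$W(k)=\mathrm{id}+\sum_{a=1}^m\theta_a(k)\big(W_a(k)-\mathrm{id}\big),$$
where $W_a(k)\in\mathcal W_a$, $\theta_a(k)\ge0$ and $\sum_a\theta_a(k)\le1$. Its *persistent* patterns form the set $A_\infty=\{a:\sum_k\theta_a(k)=\infty\}$.

Every switching sequence $W(k)=\Psi_{\sigma(k)}$ is admissible. In the scalar case, every sequence whose nonzero entries are at least $\delta$ is admissible: take one of its matrices for each graph that occurs.

For a set $B$ of indices, let
$$F(B)=\{X\in\mathcal H:\Psi_aX=X\ \text{for all } a\in B\}.$$
For a word $v=a_1\dots a_l$, put $\Psi_v=\Psi_{a_l}\cdots\Psi_{a_1}$ and $F(v)=F(\{a_1,\dots,a_l\})$.

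## III. Main Results

The proofs of Theorems 1–3 are in the Appendix.

### A. The time-invariant case

The first lemma is a standard part of noncommutative Perron–Frobenius theory.

**Lemma 1.** For a stochastic map $W$ the following are equivalent:

1. $W$ is balanced.
2. $WX\ge X$ implies $WX=X$.
3. Every projection $P\in\mathcal H$ with $WP\le P$ is fixed by $W$.

*Proof.* Statement 1 implies 2 because $\operatorname{tr}(\pi(WX-X))=0$. Taking $X=-P$ shows that 2 implies 3.

Assume 3, and let $\pi$ be a limit point of $k^{-1}\sum_{j<k}(W^*)^jI$. Then $\pi\ge0$, $W^*\pi=\pi$, and $\operatorname{tr}(\pi Z)=\operatorname{tr}Z$ whenever $WZ=Z$. Let $P$ project onto $\ker\pi$. Since $\operatorname{tr}(\pi WP)=\operatorname{tr}(\pi P)=0$, (S) gives $WP\le P$. Hence $WP=P$ and $\operatorname{tr}P=\operatorname{tr}(\pi P)=0$. ∎

**Proposition 1.** For $W(k)\equiv W$, inequality (2) is dichotomic if and only if $W$ is balanced and its powers converge.

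*Proof.* If $W$ is not balanced, then $D=WX_0-X_0$ is nonzero and positive semidefinite for some $X_0$. The sequence
$$X_0,\quad X_0+D,\quad X_0,\quad X_0+D,\ \dots \tag{4}$$
is a bounded solution whose trace oscillates. Convergence of the powers is necessary because $W^kX$ is a bounded solution.

Conversely, for a bounded solution the series $\sum_k\operatorname{tr}(\pi\Delta(k))$ telescopes and is finite. Thus $\sum_k\|\Delta(k)\|<\infty$, and (3) converges by dominated convergence. ∎

### B. An exact criterion in the time-varying case

Call a nonempty word $v$ *regular* if $\Psi_v$ is balanced, its powers converge, and all its fixed points lie in $F(v)$.

**Theorem 1.** There is a computable number $p=p(n,m)$ such that, for any patterns $\Psi_1,\dots,\Psi_m$ on any algebra of $n\times n$ matrices, the following are equivalent.

- (a) Every word of length at most $p$ is regular.
- (b) Inequality (2) is dichotomic for every periodic switching $W(k)=\Psi_{\sigma(k)}$.
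- (c) Inequality (2) is dichotomic for every $\delta\in(0,1]$ and every $\delta$-admissible sequence.

Under these conditions, for a $\delta$-admissible sequence, every bounded solution converges to an element of $F(A_\infty)$ and satisfies
$$\sum_{k\ge0}\big(\|X(k+1)-X(k)\|+\|\Delta(k)\|\big)\le C\sup_k\|X(k)\|. \tag{5}$$
The constant $C$ depends only on the patterns and $\delta$. The inequality is then consensus dichotomic if and only if $F(A_\infty)=\mathbb RI$.

**Remark 1.** For rational data, regularity of a word can be checked by linear algebra, so dichotomy under arbitrary switching is decidable. Our value of $p$ is very large, and we make no claim of efficiency. Finite tests were known for positivity of all long products of nonnegative matrices [16], for convergence to zero under polytope or ellipsoidal norms [17], and for scalar consensus under every switching [18]. In those problems all long products behave alike. Here a pattern may be absent for arbitrarily long, and the limit space depends on the switching.

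### C. The case of bidirectional interaction

A pattern has a *positive self-weight* if $\Psi\succeq\varepsilon\,\mathrm{id}$ for some $\varepsilon>0$. It is *bidirectional* if $\Psi^*\preceq K\Psi$ for some $K$. For stochastic matrices these conditions mean $w_{ii}>0$ and $w_{ij}>0\Leftrightarrow w_{ji}>0$.

**Theorem 2.** Let each of the $m$ patterns have a positive self-weight. Then conditions (a)–(c) of Theorem 1 hold if and only if each pattern is balanced. In particular, they hold if each pattern is bidirectional.

The invariant states of different patterns need not coincide or commute. In the scalar case Theorem 2 contains [1, Theorem 3]. It also covers cut-balanced matrices [5] with a fixed balance constant and uniformly positive diagonal. Indeed, these form a polytope, whose vertices can be taken as patterns.

Theorem 1 gives concrete relaxations of the self-weight assumption in the scalar case as well.

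**Corollary 1.** Let $W(k)$ be bidirectional stochastic matrices whose nonzero entries are at least $\delta$. Suppose there is a fixed set $L$ of agents such that $w_{ii}(k)>0$ for $i\notin L$, and $w_{ij}(k)=0$ for distinct $i,j\in L$. Then (2) is dichotomic. It is consensus dichotomic if and only if the links that occur infinitely often form a connected graph.

*Proof.* Take one pattern for each graph that occurs. Let $v=a_1\dots a_l$ and suppose $\Psi_v\mathbf 1_S\le\mathbf 1_S$. Let $S_t$ be the support of $\Psi_{a_1\dots a_t}\mathbf 1_S$, so that $S_l\subseteq S_0=S$. The sets $S_t\setminus L$ are nondecreasing, hence constant.

Each $i\in S_t\cap L$ has a neighbor $j$ in the next graph. If $j=i$, then $i\in S_{t+1}$. Otherwise $j\in S_{t+1}\setminus L=S_t\setminus L$, and again $i\in S_{t+1}$. So the sets $S_t$ are nondecreasing, hence constant. Thus $S$ is a union of components of every graph in $v$, that is, $\mathbf 1_S\in F(v)$.

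By Lemma 1, $\Psi_v$ is balanced. Its fixed space is spanned by indicators of its strong components, and therefore equals $F(v)$. The same holds for every power of $v$. Since the unimodular eigenvalues of a stochastic matrix are roots of unity, $\Psi_v$ has none except $1$. Hence $v$ is regular, and Theorem 1 applies. ∎

If two agents of $L$ were allowed to interact, they could exchange their values forever.

### D. Convergence of eigenvalues in a moving frame

Now let $\mathcal H$ consist of all complex Hermitian $n\times n$ matrices, and consider
$$X(k+1)\le U(k)\big(\Psi_{\sigma(k)}X(k)\big)U(k)^*, \tag{6}$$
where $U(k)$ are arbitrary unitary matrices. Only the eigenvalues can be expected to converge. We introduce the *rank condition*:

**(R)** For every projection $P$, either $\operatorname{rank}\Psi P>\operatorname{rank}P$, or $\Psi P$ is a projection of the same rank as $P$.

**Theorem 3.** The ordered eigenvalues of every bounded solution of (6) converge, for all sequences $\sigma$ and $U$, if and only if each of $\Psi_1,\dots,\Psi_m$ satisfies (R). In that case the eigenvalues have finite total variation. Moreover, there is $c>0$ such that $\operatorname{tr}\Phi X\ge c\operatorname{tr}X$ for all $X\ge0$ and all products $\Phi$ of patterns and unitary conjugations.

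A balanced pattern with a positive self-weight satisfies (R). Indeed, the range of $\Psi P$ contains that of $P$. If the two ranges coincide, then $\Psi P=P$ by (S) and Lemma 1. Condition (R) strengthens the rank non-decreasing property studied by Gurvits [19].

## IV. Examples and Applications

### A. Modulus consensus in networks with matrix gains

Consider finitely many agents with opinions $\xi_i\in\mathbb R^d$, evolving by
$$\xi_i(k+1)=\sum_jw_{ij}(k)G_{ij}(k)\xi_j(k). \tag{7}$$
The coefficients switch among finitely many modes, each of which has the following properties.

1. The matrix $(w_{ij})$ is stochastic and bidirectional, $w_{ii}>0$, and $G_{ii}=I$.
2. If $w_{ij}>0$, then $G_{ji}$ is a nonzero real multiple of $G_{ij}^\top$.
3. $\sum_jw_{ij}G_{ij}G_{ij}^\top\le I$ for every $i$.

Altafini's model corresponds to $d=1$ and $G_{ij}=\pm1$. Condition 3 restricts the gains only on average. For instance, an agent may give equal weights to two neighbors whose gains are $\sqrt2$ times the projections onto two orthogonal lines. Then $\sum_jw_{ij}\|G_{ij}\|>1$, and the reduction of [1] by the triangle inequality does not apply.

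**Corollary 2.** Under conditions 1–3, every $\xi_i(k)$ converges. If the links that occur infinitely often form a connected graph, the limits have equal Euclidean norms.

*Proof.* On block-diagonal symmetric matrices, associate with each mode the map
$$(\Psi X)_i=\sum_jw_{ij}G_{ij}X_jG_{ij}^\top+D_iX_iD_i,\qquad D_i=\Big(I-\sum_jw_{ij}G_{ij}G_{ij}^\top\Big)^{1/2}.$$
It is stochastic and bidirectional and has a positive self-weight. Put $X_i=\xi_i\xi_i^\top$ and $\eta_{ij}=G_{ij}\xi_j(k)-\xi_i(k+1)$. Expanding the squares gives
$$\Delta_i(k)=\sum_jw_{ij}\eta_{ij}\eta_{ij}^\top+D_iX_i(k)D_i\ge0.$$
By Theorem 2, the matrices $\xi_i\xi_i^\top$ converge and $\Delta(k)\to0$. Taking $j=i$ shows that $\xi_i(k+1)-\xi_i(k)\to0$. The bounded sequence $\xi_i(k)$ has at most two limit points, so it converges to some $v_i$. Also $v_i=G_{ij}v_j$ whenever $w_{ij}>0$ in a persistent mode.

Let $\rho=|v_i|>0$ be the largest of the norms, and put $e=v_i/\rho$. In a persistent mode, $\rho\le|G_{ij}^\top e|\,|v_j|$ for every neighbor $j$. Therefore
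$$\rho^2\le\sum_jw_{ij}|G_{ij}^\top e|^2|v_j|^2\le\rho^2\sum_jw_{ij}|G_{ij}^\top e|^2\le\rho^2 .$$
Equality forces $|v_j|=\rho$ for all these neighbors. Connectivity completes the proof. ∎

### B. Products of quantum channels

Let $\Lambda_1,\dots,\Lambda_m$ be quantum channels on $n\times n$ density matrices, and put $\Psi_a=\Lambda_a^*$. Theorem 2 and the sufficiency part of Theorem 3 apply if each channel has a full-rank stationary state and acts as the identity with positive probability. The stationary states may differ, as they do for contacts with reservoirs at different temperatures.

**Corollary 3.**

1. Let the patterns satisfy the conditions of Theorem 1, and let $\rho(k+1)=\Lambda_{\sigma(k)}\rho(k)$. Then any two solutions approach each other, for every starting time, if and only if $F(A_\infty)=\mathbb RI$.
2. Let $\rho(k+1)=\Lambda_{\sigma(k)}(U(k)^*\rho(k)U(k))$. A bound $\lambda_{\min}(\rho(k))\ge c\,\lambda_{\min}(\rho(0))$, with $c>0$ independent of $k$, $\sigma$, $U$ and $\rho(0)$, holds if and only if every $\Psi_a$ satisfies (R).

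*Proof.* 1) Let $F(A_\infty)=\mathbb RI$ and $EX=n^{-1}(\operatorname{tr}X)I$. By Lemma 5 of the Appendix, applied to reversed words, a tail of the sequence splits into blocks whose dual products satisfy $\Phi\succeq cE$. On traceless matrices $\Phi^*=(\Phi-cE)^*$, so each block contracts their trace norm by the factor $1-c$. Conversely, if $Z\in F(A_\infty)$ is not a multiple of $I$, then $\operatorname{tr}(Z\rho(k))$ is conserved from some time on and distinguishes two states.

2) The trace estimate in Theorem 3 says that $\Phi^*I\ge cI$, which gives the bound. If (R) fails, the proof of that theorem provides an unbalanced map $W=U(\Psi_a\,\cdot)U^*$. If $(W^*)^kI\ge cI$ held for all $k$, averaging over $k$ would give a positive definite invariant state of $W$. ∎

Statement 2 identifies when unitary control and finitely many channels can bring a full-rank state arbitrarily close to a singular one. Related limits are known for heat-bath algorithmic cooling [20] and for continuous-time systems with fast unitary control [21].

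### C. Limits of the theory

*Finiteness of the set of patterns cannot be dropped.* This example is a version of Zeno dragging [22]. Identify the traceless real symmetric $2\times2$ matrices with the plane. For a direction $e$ in this plane, let $E_e$ be the orthogonal projection onto $\operatorname{span}\{I,e\}$; it deletes the off-diagonal entries in the eigenbasis of $e$. The maps $(\mathrm{id}+E_e)/2$ are stochastic and self-adjoint, with self-weight $1/2$.

At step $k$, choose $e$ at the angle $\alpha_k=1/(k+1)$ ahead of the traceless part $x(k)\neq0$. Relative to $x(k)$, the next vector has components $|x(k)|(1-\frac12\sin^2\alpha_k,\ \frac12\sin\alpha_k\cos\alpha_k)$. Its length has a positive limit, while its angle grows without bound in vanishing steps. So even the equation does not converge.

*Periodic switching does not decide convergence of the equation.* For three agents, let $\Psi_a$ replace $x_a$ by $(x_a+x_{a+1})/2$, with indices modulo 3. Every periodic switching gives convergence. However, long runs of the patterns $2,3,1,2,\dots$ reproduce the cycle $(1,1,0)\to(1,0,0)\to(1,0,1)\to\cdots$ with arbitrarily small total error; cf. [2].

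*The order matters.* The next result shows that the coordinatewise order is, up to a change of basis, the only polyhedral order for which Theorem 2 holds with every choice of the unit.

**Proposition 2.** Let $\mathcal C\subset\mathbb R^d$ be a pointed polyhedral cone with nonempty interior and more than $d$ extreme rays. There are linear maps $\Psi_1,\Psi_2$ fixing a common interior point $u$ such that:

- each $\Psi_i-\frac12\mathrm{id}$ maps $\mathcal C$ into itself;
- each $\Psi_i$ preserves a functional that is positive on $\mathcal C\setminus\{0\}$;
- under alternating switching, the inequality in the order of $\mathcal C$ is not dichotomic.

*Proof.* Take a linear dependence among generators of the extreme rays, and let $x_1$ occur in it. Choose a facet $G=\mathcal C\cap\ker\alpha$, with $\alpha\ge0$ on $\mathcal C$ and $\alpha(x_1)>0$. The dependence provides another generator $x_2$ with $\alpha(x_2)>0$. Normalize so that $\alpha(x_i)=1$.

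Choose $y_1$ so deep in the relative interior of $G$ that $y_2=y_1+x_1-x_2\in G$. Then $u=x_1+y_1=x_2+y_2$ is interior to $\mathcal C$. Let $\beta_i$ be a functional that is nonnegative on $\mathcal C$, vanishes there only on the ray of $x_i$, and has $\beta_i(u)=1$. Put
$$\Psi_iz=\tfrac12\big(z+\alpha(z)x_i+\beta_i(z)y_i\big).$$
This map fixes $u$ and preserves $\alpha+\beta_i$, so the first two properties hold.

For $j\ne i$ we have $\Psi_iy_i=y_i$ and $\Psi_iy_j=\frac12(y_j+b_iy_i)$, where $b_i=1-\beta_i(x_j)\in[0,1)$. Hence $W=\Psi_2\Psi_1$ reduces the sum of the coefficients of any nonnegative combination of $y_1,y_2$ by a fixed factor. The series $z=\sum_{k\ge0}W^ky_1$ therefore converges, and $W(-z)=-z+y_1$. Construction (4) gives an oscillating solution at even times. At odd times we use equality. ∎

## V. Conclusions

For finitely many interaction patterns, dichotomy of the averaging inequality in the matrix order is decided by finitely many periodic switchings. With positive self-weights it is decided by the individual patterns, which gives a noncommutative reciprocity theorem without a common invariant state. We have not determined the smallest valid period bound $p(n,m)$, or which non-polyhedral cones besides the matrix cones admit Theorem 2.

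## Appendix: Proofs of Theorems 1–3

The main step is Lemma 5: every product, however long, dominates a fixed multiple of a short product. Several tools are borrowed. Lemma 2 consists of Kadison's inequality and its standard consequences [23]. The upper bound in Lemma 3 is of Pimsner–Popa type [24], and similar comparisons with conditional expectations appear in [25]. The repeated-factor argument in Lemma 4 follows Lagarias and Wang [17], with the determinant in place of a norm. Induction on the number of letters is familiar from the theory of convergent matrix products [26].

**Lemma 2.** Let $W$ be stochastic.

1. $W(X^2)\ge(WX)^2$ for all $X$. If equality holds for $X=Z$, then $W(Z\circ X)=WZ\circ WX$ for all $X$.
2. If $W$ fixes a subalgebra $F$ pointwise, then $W(ZXZ)=Z(WX)Z$ for $Z\in F$.
3. If $W$ is balanced, its fixed points form a subalgebra.

*Proof.* Let $X=\sum\lambda_iP_i$ be the spectral decomposition and put $Y=WX$. Then
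$$W(X^2)-Y^2=\sum_i(\lambda_iI-Y)(WP_i)(\lambda_iI-Y)\ge0.$$
Apply this to $Z+tX$. If the constant term in $t$ vanishes, the linear term must vanish too. This proves 1, and 2 follows from (1). If $W$ is balanced and $WZ=Z$, then $W(Z^2)\ge Z^2$, and Lemma 1 gives equality. ∎

**Lemma 3.** Let $E$ be the orthogonal projection of $\mathcal H$ onto a subalgebra $F$. Then $E$ is stochastic. Every stochastic map $W$ fixing $F$ pointwise satisfies $W\preceq nE$. If in addition $WY>0$ for all $Y$ in
$$\mathcal K=\{Y\ge0:EY=I\},$$
then $W\succeq cE$ for some $c>0$.

*Proof.* Clearly $EI=I$ and $\operatorname{tr}EX=\operatorname{tr}X$. Let $X\ge0$, and let $Q\in F$ be the spectral projection of $EX$ for its negative eigenvalues. Then $\operatorname{tr}(Q\,EX)=\operatorname{tr}(QX)\ge0$, so $Q=0$. Thus $E$ is stochastic.

Every $Y\in\mathcal K$ has trace $n$. Hence $\mathcal K$ is compact and $WY\le nI$ on it. Under the additional hypothesis, $WY\ge cI$ on $\mathcal K$ for some $c>0$.

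Given $X>0$, put $Z=(EX)^{1/2}\in F$ and $Y=Z^{-1}XZ^{-1}$. By Lemma 2, $Y\in\mathcal K$ and $WX=Z(WY)Z$. Both claims follow for $X>0$, and then for $X\ge0$ by continuity. ∎

Whenever all patterns are balanced, each $F(B)$ is a subalgebra. We denote its orthogonal projection by $E_B$. In this case every $W\in\mathcal W_a$ fixes $F(a)$ pointwise. Indeed, for a projection $P\in F(a)$, (S) gives $WP\le P$ and $W(I-P)\le I-P$, so $WP=P$.

Put $D=n^{2n}$. For an integer $r\ge1$, define $\nu_0=1$, $\nu_{i+1}=\nu_i(r^{\nu_i}+1)$ and $N(r)=\nu_D$.

**Lemma 4.** Let all patterns be balanced. Let $\mathcal R$ be a set of at most $r$ words, each with the same nonempty set of letters $B$. Suppose that every nonempty concatenation of at most $N(r)$ words from $\mathcal R$ is regular. Then there is $c>0$ such that $\Psi_w\succeq cE_B$ for every concatenation $w$ of $N(r)$ words from $\mathcal R$.

*Proof.* Treat $\mathcal R$ as an alphabet. Say that a single letter has order $0$, and that $zyz$ has order $i+1$ if $z$ has order $i$ and $y$ is any word, possibly empty. Every word of length $\nu_i$ has a factor of order $i$. To see this by induction, cut a word of length $\nu_{i+1}$ into blocks of length $\nu_i$. Two of the blocks coincide, and so contain the same factor of order $i$.

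Thus $w=s\,z_D\,t$, where $z_{i+1}=z_iy_iz_i$ for $0\le i<D$. Let $\mathcal P_i$ be the linear span of the functions
$$X\mapsto\det\Psi_uX,\qquad u\text{ a prefix of }z_i\text{ (possibly empty)}.$$
These are increasing nonzero spaces of homogeneous polynomials of degree $n$ on $\mathcal H$. Their dimensions are at most $D$, so $\mathcal P_i=\mathcal P_{i+1}$ for some $i<D$.

Put $v=z_iy_i$. If $u$ is a prefix of $z_i$, then $vu$ is a prefix of $z_{i+1}$. Therefore $\mathcal P_i$ is invariant under the substitution $X\mapsto\Psi_vX$, and contains $X\mapsto\det\Psi_v^jX$ for every $j$. Since $v$ is regular, $E'=\lim_j\Psi_v^j$ exists. It is a balanced stochastic map with range $F(B)$, which it fixes pointwise.

Suppose that $Y\ge0$, $E_BY=I$, and $\Psi_wY$ is singular. Stochastic maps preserve positive definiteness, so $\Psi_uY$ is singular for every prefix $u$ of $w$. Hence all polynomials in $\mathcal P_i$ vanish at $\Psi_sY$. Letting $j\to\infty$, we find that $E'\Psi_sY$ is singular.

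Let $Q\ne0$ project onto its kernel. Then $Q\in F(B)$, and Lemma 2 gives
$$E'\Psi_s(QYQ)=Q(E'\Psi_sY)Q=0 .$$
The map $E'\Psi_s$ is a product of balanced maps, so $QYQ=0$. But $\operatorname{tr}(QYQ)=\operatorname{tr}(Q\,E_BY)=\operatorname{tr}Q>0$, a contradiction. Lemma 3 now applies to each of the finitely many words $w$. ∎

Define $\ell_0=0$ and, for $1\le j\le m$,
$$N_j=N\big((m+1)^{\ell_{j-1}+1}\big),\qquad \ell_j=N_j(\ell_{j-1}+1).$$
Put $p=\ell_m$.

A *product along* a word $w=a_0\dots a_{t-1}$ is a map $\Phi=W(t-1)\cdots W(0)$ with $W(k)\in\mathcal W_{a_k}$. A nonempty word with letter set $B$ splits from left to right into *rounds*, each the shortest segment containing all letters of $B$, followed by a remainder. The remainder has fewer than $|B|$ distinct letters, and so does each round without its last letter.

**Lemma 5.** Assume condition (a) of Theorem 1 and fix $\delta$. There is $c\in(0,1)$ such that the following holds for every word $w$, with letter set $B$ of size $j$, and every product $\Phi$ along $w$.

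1. $\Phi\succeq c\Psi_{w'}$ for some word $w'$ with letter set $B$ and length at most $\ell_j$.
2. If $j\ge1$ and $w$ has at least $N_j$ rounds, then $\Phi\succeq cE_B$.

*Proof.* We use induction on $j$, decreasing $c$ finitely many times. The case $j=0$ is trivial. Let the claim hold with a constant $c$ for fewer than $j$ letters.

Let $\mathcal R$ be the set of words with letter set $B$ and length at most $\ell_{j-1}+1$. By induction, the product along each round dominates $c\delta\Psi_u$ for some $u\in\mathcal R$. The product along the remainder dominates $c\Psi_u$ for a word $u$ over $B$ of length at most $\ell_{j-1}$. If there are fewer than $N_j$ rounds, multiplying these inequalities proves 1.

Otherwise write $\Phi=\Phi''\Phi'$, where $\Phi'$ is the product along the first $N_j$ rounds. Concatenations of at most $N_j$ words from $\mathcal R$ have length at most $p$, so they are regular. Lemma 4 gives $\Phi'\succeq c'E_B$, with $c'>0$ independent of $w$ and $\Phi$. Since $\Phi''$ fixes $F(B)$ pointwise,
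$$\Phi\succeq c'\Phi''E_B=c'E_B .$$
This proves 2. By Lemma 3, $E_B\succeq n^{-1}\Psi_u$ for any $u\in\mathcal R$, which proves 1 in this case too. ∎

Let $d_B(X)=\min_{Z\in F(B)}\|X-Z\|$ and $d_a=d_{\{a\}}$. These functions are seminorms.

**Lemma 6.** Assume condition (a) and fix $\delta$. There are $\gamma>0$ and $L<\infty$ such that every $\delta$-admissible sequence satisfies, for all $s$,
$$\operatorname{tr}\Phi(t,s)X\ge\gamma\operatorname{tr}X\qquad(X\ge0,\ t\ge s), \tag{8}$$
$$\sum_{t\ge s}\sum_a\theta_a(t)\,d_a(\Phi(t,s)X)\le L\|X\|\qquad(X\in\mathcal H). \tag{9}$$

*Proof.* First consider products along finite words. Each of the finitely many maps $\Psi_{w'}$ in Lemma 5 annihilates no nonzero $X\ge0$. Compactness then gives (8).

Let $X(k+1)=W(k)X(k)$ along a word with at most $j$ distinct letters. We show by induction that
$$\sum_kd_{a_k}(X(k))\le L_j\|X(0)\|,$$
starting from $L_0=0$. Let the letter set $B$ have size $j$. Subtracting a constant $Z\in F(B)$ gives another solution with the same summands. So a round, or the remainder, beginning at time $s$ contributes at most $(L_{j-1}+1)\,d_B(X(s))$.

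The quantity $d_B(X(k))$ is nonincreasing. If $\Phi$ is the product along $N_j$ rounds and $Z\in F(B)$, then
$$\Phi X-\big(Z+cE_B(X-Z)\big)=(\Phi-cE_B)(X-Z).$$
The map $\Phi-cE_B$ is positive and sends $I$ to $(1-c)I$. Hence $d_B(\Phi X)\le(1-c)\,d_B(X)$. Summing the geometric series, we can take $L_j=(L_{j-1}+1)N_j/c$. Put $L=L_m$.

For a general admissible sequence, choose independently at each time $k$ the map $W_a(k)$ with probability $\theta_a(k)$, and the identity with the remaining probability. Let $\widetilde X(t)$ be the resulting random solution with $\widetilde X(s)=X$. Its mean is $\Phi(t,s)X$, so taking expectations gives (8). The choice at time $t$ is independent of $\widetilde X(t)$. The bound for words therefore yields
$$\sum_{t\ge s}\sum_a\theta_a(t)\,\mathbb E\,d_a(\widetilde X(t))\le L\|X\|,$$
and (9) follows from the convexity of $d_a$. ∎

### A. Proof of Theorem 1

Clearly (c) implies (b).

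Assume (b), and repeat a word $v$ periodically. The solutions of the equation converge, and their limits are fixed by every letter of $v$. Thus the powers of $\Psi_v$ converge, and its fixed points lie in $F(v)$. If $\Psi_v$ were not balanced, we could follow (4) at the ends of the periods and use equality at all other steps. This would be a bounded solution without a limit. So every word is regular, and (a) holds.

Assume (a). Let the sequence be $\delta$-admissible, and let $M=\sup_k\|X(k)\|<\infty$. Taking traces in (3) and using (8), we obtain
$$\sum_k\|\Delta(k)\|\le\sum_k\operatorname{tr}\Delta(k)\le2nM/\gamma .$$
Applying (9) to each term of (3) now gives
$$\sum_t\sum_a\theta_a(t)\,d_a(X(t))\le LM(1+2n/\gamma). \tag{10}$$
Since $W_a(t)$ is nonexpansive and fixes $F(a)$ pointwise,
$$\|X(t+1)-X(t)\|\le2\sum_a\theta_a(t)\,d_a(X(t))+\|\Delta(t)\| .$$
This proves (5), and hence (c). By (10), the limit lies in $F(a)$ for every $a\in A_\infty$. In particular, $F(A_\infty)=\mathbb RI$ implies consensus dichotomy.

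If $F(A_\infty)\neq\mathbb RI$, this subalgebra contains a projection $P\ne0,I$. The sequence
$$X(k)=P-\Big(\sum_{t<k}\sum_{a\notin A_\infty}\theta_a(t)\Big)I$$
solves (2), because $W_a(t)P-P$ vanishes for $a\in A_\infty$ and is at least $-I$ otherwise. It is bounded, and its limit is not a multiple of $I$. ∎

### B. Proof of Theorem 2

Balance is necessary by Proposition 1.

Conversely, let each $\Psi_a\succeq\varepsilon\,\mathrm{id}$ be balanced, and let $v$ be a word of length $l$. Then $\Psi_v\succeq\varepsilon^{l-1}\Psi_a$ for every letter $a$ of $v$. Suppose that a projection satisfies $\Psi_vP\le P$. By (S), $\Psi_aP\le P$ for each such letter, and so $P\in F(v)$ by Lemma 1.

Lemma 1 now shows that $\Psi_v$ is balanced. By Lemma 2 its fixed space is spanned by projections, and hence equals $F(v)$. The map $\Psi_v-\varepsilon^l\,\mathrm{id}$ has norm at most $1-\varepsilon^l$, so $\Psi_v$ has no unimodular eigenvalue other than $1$. Its powers are bounded and therefore converge. Thus every word is regular.

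Finally, let $\Psi^*\preceq K\Psi$ and $\Psi P\le P$. Then
$$\operatorname{tr}(P\,\Psi(I-P))=\operatorname{tr}((I-P)\Psi^*P)\le K\operatorname{tr}((I-P)\Psi P)=0 .$$
By (S), $\Psi(I-P)\le I-P$, so $\Psi P=P$. By Lemma 1, a bidirectional pattern is balanced. ∎

### C. Proof of Theorem 3

For projections $P,Q$ of equal rank, define the two flows across the corresponding cut:
$$f(P,Q)=\operatorname{tr}((I-Q)\Psi P),\qquad g(P,Q)=\operatorname{tr}(Q\,\Psi(I-P)).$$

**Lemma 7.** If $\Psi$ satisfies (R), there is $K\ge1$ such that $K^{-1}f\le g\le Kf$ for all such pairs.

*Proof.* Passing to $I-P$ and $I-Q$ exchanges $f$ and $g$, so it suffices to prove $g\le Kf$. If $f(P,Q)=0$, then $\Psi P\le Q$ by (S). Condition (R) then gives $\Psi P=Q$, and so $g(P,Q)=0$. The set of pairs is compact. It is therefore enough to prove the estimate near each pair $(P_0,Q_0)$ with $\Psi P_0=Q_0$.

By Lemma 2, $\Psi(P_0\circ X)=Q_0\circ\Psi X$. The eigenspaces of $X\mapsto P_0\circ X$ are the two diagonal blocks and the off-diagonal part determined by $P_0$. Hence $\Psi$ maps them into the corresponding parts determined by $Q_0$.

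Nearby pairs are smoothly parametrized by matrices $y=(I-P_0)yP_0$ and $z=(I-Q_0)zQ_0$, where $P$ and $Q$ project onto the graphs of $y$ and $z$. Put
$$T=(P_0+y)(P_0+y)^*=P_0+(y+y^*)+yy^*,$$
$$T'=(I-Q_0-z^*)(I-Q_0-z)=(I-Q_0)-(z+z^*)+z^*z.$$
Then $P\le T\le(1+\|y\|^2)P$ and $I-Q\le T'\le(1+\|z\|^2)(I-Q)$. So $q(y,z)=\operatorname{tr}(T'\,\Psi T)$ has the same zeros as $f$, and $f\le q\le4f$ near the origin. By the block structure,
$$q(y,z)=\operatorname{tr}\Psi(yy^*)-\operatorname{tr}\big((z+z^*)\Psi(y+y^*)\big)+\operatorname{tr}(z^*z).$$

This is a nonnegative real quadratic form. Its zero set $\mathcal N$ is a linear subspace, and $q\ge c\operatorname{dist}(\cdot,\mathcal N)^2$ for some $c>0$. The smooth nonnegative function $g$ vanishes on $\mathcal N$, and so does its gradient. Taylor's formula gives $g\le C\operatorname{dist}(\cdot,\mathcal N)^2$ near the origin. Hence $g\le4Cc^{-1}f$ there. ∎

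*Sufficiency.* Choose $K$ that works for all the patterns and put $\kappa=2K$. Order the eigenvalues decreasingly. As for ordered opinions in [5], [6], define
$$V(X)=\sum_{i=1}^n\kappa^{-i}\lambda_i(X).$$
Write $X=\lambda_nI+\sum_{r<n}(\lambda_r-\lambda_{r+1})P_r$, where $P_r$ are projections of rank $r$. For a pattern $\Psi$, let $e_1,\dots,e_n$ be orthonormal eigenvectors of $\Psi X$, with eigenvalues $\mu_1\ge\dots\ge\mu_n$. Let $Q_r$ project onto the span of the first $r$ of them. Then
$$\mu_i-\lambda_i=\sum_{r<n}(\lambda_r-\lambda_{r+1})\,t_{ir},\qquad t_{ir}=e_i^*(\Psi P_r-Q_r)e_i .$$

Put $f_r=f(P_r,Q_r)$ and $g_r=g(P_r,Q_r)$. The numbers $t_{ir}$ with $i\le r$ are nonpositive and sum to $-g_r$. Those with $i>r$ are nonnegative and sum to $f_r$. By Lemma 7,
$$\sum_i\kappa^{-i}t_{ir}\le\kappa^{-r-1}f_r-\kappa^{-r}g_r\le-\tfrac12\kappa^{-r}g_r,\qquad\sum_i|t_{ir}|\le\kappa g_r .$$
Consequently, for $X'=\Psi X$,
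$$\sum_i|\lambda_i(X')-\lambda_i(X)|\le2\kappa^n\big(V(X)-V(X')\big). \tag{11}$$

Estimate (11) also holds if $X'$ is unitarily equivalent to $X$. It holds if $X'\le X$ as well, since then $\lambda_i(X')\le\lambda_i(X)$ for all $i$. Summing it along a bounded solution of (6) shows that the eigenvalues have finite total variation.

By (11), $V(\Phi X)\le V(X)$ for all $X$ and every product $\Phi$ in the statement. For $X\ge0$ it follows that
$$\kappa^{-1}\operatorname{tr}\Phi X\ge-V(-\Phi X)\ge-V(-X)\ge\kappa^{-n}\operatorname{tr}X .$$

*Necessity.* Suppose that (R) fails for $\Psi_a$ and $P$. Choose a projection $Q$ of the same rank as $P$ whose range contains that of $\Psi_aP$. Then $\Psi_aP\le Q$ and $\Psi_aP\ne Q$. Choose a unitary $U$ with $UQU^*=P$. The map $WX=U(\Psi_aX)U^*$ satisfies $WP\le P$ and $WP\ne P$, so it is not balanced. Sequence (4) is then a bounded solution of (6) whose trace does not converge. ∎
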